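\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relu}{relu}

\title{A short proof that GLMtron learns stable nonlinear systems\\ from one trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

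\begin{document}
\maketitle

\begin{abstract}
Foster, Rakhlin and Sarkar (2020) showed that projected GLMtron learns a stable
system $x_{i+1}=\sigma(\Ts x_i)+\eps_i$ from one trajectory, at rate $n^{-1/2}$
for monotone Lipschitz links and at rate $n^{-1}$ for expansive ones. We give a
short, self-contained proof with the same assumptions, step sizes and sample
size. It has two probabilistic ingredients: i) an approximate Pythagorean
identity for a fixed quadratic form, which bounds the empirical covariance from
both sides, and ii) a Gaussian test matrix, which reduces the noise in the
gradient to a scalar martingale. Both rest on scalar Chernoff bounds. We need no
self-normalized matrix inequality, random matrix theorem or mixing argument. We
also obtain their guarantee for the ReLU, with a necessary correction for
weight matrices of small norm.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_{n+1}\in\R^d$ be generated by
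\begin{equation}\label{eq:system}
x_{i+1}=f(x_i)+\eps_i,\qquad x_0=0,
\end{equation}
with independent, centered noise vectors $\eps_0,\dots,\eps_n$. The system is
\emph{generalized linear} if $f(x)=\sigma(\Ts x)$ for a known link $\sigma$ and
an unknown matrix $\Ts$. The main theorem of \citet[Theorem~2]{frs}, henceforth
FRS, bounds the error of a projected pseudogradient method for such systems. To
prove it, one has to answer two questions about the trajectory:
\begin{itemize}
\item Why is $\Sh:=\frac1n\sum_{i=1}^n x_ix_i^\top$ bounded above and below?
\item Why is $N:=\frac1n\sum_{i=1}^n\eps_ix_i^\top$ small?
\end{itemize}

\subsection{On the role of self-normalization}

FRS answer both with a self-normalized matrix martingale inequality
\citep{aps,sr} and a singular value bound for subgaussian matrices. The first of
these involves the determinant of a random covariance matrix. So they begin with
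a weak upper bound on the covariance, use it to control the determinant, and
then bootstrap to a strong upper bound.

This detour can be avoided. The Lyapunov function contracts by a factor
$\rho<1$, which leaves a negative quadratic term to spare. That term absorbs the
fluctuations of one \emph{scalar} martingale and gives the strong upper bound
directly. With this bound in hand from the start, nothing has to be normalized
by a random matrix.

\subsection{Contributions}

We prove the main theorem of FRS (Theorem~\ref{thm:main}) and the isometry
theorem behind it (Theorem~\ref{thm:iso}), both at full strength, from three
short lemmas.
\begin{itemize}
\item Lemma~\ref{lem:pyth} says that drift and noise are nearly orthogonal in
any fixed quadratic form. The Lyapunov form gives upper isometry, and rank-one
forms give lower isometry.
\item Lemma~\ref{lem:noise} bounds $\nrm{N}_F$ by testing $N$ against a single
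independent Gaussian matrix.
\item Lemma~\ref{lem:opt} treats an iteration as a noiseless step followed by a
small displacement. Both rates follow from the same recursion.
\end{itemize}
One further lemma, which the main theorem does not need, handles the ReLU.

\subsection{Related work}

The closest later work is that of \citet{jknn}, who analyze a quasi-Newton
method for expansive links using the exponential martingales of self-normalized
analysis. Their parameter rate has no polynomial factor in $(1-\rho)^{-1}$ and
is sharper in this respect than that of FRS and ours. Their theorem does not
give the slow rate for non-expansive links, or the upper isometry on which the
GLMtron step sizes depend. \citet{zt} analyze least squares for expansive links
through hypercontractivity and a concentration inequality for mixing processes.
The streamlined treatment of linear systems by \citet{tutorial} uses the
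Hanson--Wright inequality and self-normalized martingales.

Our tools are known; the simplification lies in how they are applied.
Lemma~\ref{lem:offset} is the standard estimate behind offset complexities
\citep{lrs}. Proving lower isometry in a fixed direction and passing to a net
with the help of an upper bound is the route of \citet{smtjr}, \citet{jknn} and
\citet{tutorial}, and we claim no novelty for that step. Linearizing a norm with
an independent Gaussian is a classical device, used by \citet{hkz} and in the
method of mixtures \citep{aps}; we use only a constant-probability version. The
telescoping argument for GLMtron is due to \citet{kkks}, and the use of strong
convexity of its surrogate loss appears in \citet{dgkks} and \citet{jknn}. The
ReLU argument follows the small-ball method \citep{mendelson,smtjr} and borrows
an application of Jensen's inequality from FRS.

\subsection{Notation}

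The letter $c$ stands for a sufficiently large absolute constant, not always the
same. We write $\nrm{\cdot}$ for the Euclidean norm and
$\nrm{x}_A^2=x^\top Ax$ for $A\succeq0$. Matrices carry the Frobenius inner
product. Throughout, $\delta\in(0,1)$.

\section{Stability and isometry}\label{sec:iso}

The assumptions in this section and the next are those of FRS.

\begin{assumption}\label{ass:noise}
The vectors $\eps_0,\dots,\eps_n$ are independent, with $\E\eps_i=0$ and
$\E\eps_i\eps_i^\top=I$. They are subgaussian:
$(\E|\ip{v,\eps_i}|^p)^{1/p}\le\tau\sqrt p$ for all unit $v$ and all $p\ge1$.
\end{assumption}

\begin{definition}
Let $K\succeq I$ and $0\le\rho<1$. A map $f$ is \emph{$(K,\rho)$-stable} if
$\nrm{f(x)}_K^2\le\rho\nrm{x}_K^2$ for all $x$. We put
\[
R:=\frac{\tr K}{1-\rho},\qquad B:=4R,\qquad L:=\log(4R/\delta+1).
\]
\end{definition}

Note that $\tau^2\ge1/2$, $R\ge d$ and $1\le L\le3\log(R/\delta+1)$.

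\begin{theorem}\label{thm:iso}
Let $f$ be $(K,\rho)$-stable, let Assumption~\ref{ass:noise} hold, and let
\begin{equation}\label{eq:burn}
n\ge\frac{c\tau^4d}{1-\rho}\log(R/\delta+1).
\end{equation}
Then with probability at least $1-\delta/2$,
\begin{equation}\label{eq:upper}
\frac1n\sum_{i=1}^n\nrm{x_i}_K^2\le B
\end{equation}
and $\frac14I\preceq\Sh\preceq 4R\cdot I$.
\end{theorem}

This contains Theorem~1 of FRS, which has $(1-\rho)^2$ in the denominator of
\eqref{eq:burn}. The proof is in Appendix~\ref{app:iso}.

\subsection{Stability of generalized linear systems}

\begin{assumption}\label{ass:link}
The link $\sigma$ acts coordinatewise, through non-decreasing $1$-Lipschitz
functions $\sigma_1,\dots,\sigma_d$ that vanish at $0$.
\end{assumption}

\begin{assumption}\label{ass:dyn}
We have $f(x)=\sigma(\Ts x)$, where $\nrm{\Ts}_F\le W$ for a known $W$, and
$(\Ts)^\top K\Ts\preceq\rho K$ for some diagonal $K\succeq I$ and $0\le\rho<1$.
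\end{assumption}

As FRS observe, such an $f$ is $(K,\rho)$-stable. Indeed, $K$ is diagonal and
$|\sigma_j(a)|\le|a|$, so
$\nrm{\sigma(\Ts x)}_K^2\le\nrm{\Ts x}_K^2\le\rho\nrm{x}_K^2$.

\section{Learning generalized linear systems}\label{sec:learn}

\subsection{The algorithm and its guarantees}

Let $\cM=\{\Theta\in\R^{d\times d}:\nrm{\Theta}_F\le W\}$. The algorithm of FRS
starts from $\Theta_1=0$ and, for $t=1,\dots,m$, sets
\begin{equation}\label{eq:alg}
\Theta_{t+1}=\mathrm{Proj}_{\cM}\Bigl(\Theta_t-\frac{\eta}{n}\sum_{i=1}^n
\bigl(\sigma(\Theta_tx_i)-x_{i+1}\bigr)x_i^\top\Bigr).
\end{equation}
Its output $\Th$ is either $\Theta_m$ (Option~I) or a uniformly chosen member of
$\Theta_1,\dots,\Theta_m$ (Option~II). We write $\E_{\mathcal A}$ for the
average over this choice, and
\[
\cE(\Theta):=\frac1n\sum_{i=1}^n\nrm{\sigma(\Theta x_i)-\sigma(\Ts x_i)}^2
\]
for the prediction error. The fast rate needs an expansive link.

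\begin{assumption}\label{ass:exp}
For some $\zeta>0$, we have $|\sigma_j(a)-\sigma_j(b)|\ge\zeta|a-b|$ for all
$j,a,b$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{ass:noise}--\ref{ass:dyn} and \eqref{eq:burn}, the
following hold with probability at least $1-\delta$.
\begin{enumerate}
\item \textbf{Slow rate.} For $\eta=1/(16R)$ and
$m\ge WB\sqrt{n/(\tau^2dRL)}$, Option~II satisfies
\[
\E_{\mathcal A}\,\cE(\Th)\le c\tau W\sqrt{\frac{dRL}{n}}.
\]
\item \textbf{Fast rate.} Let Assumption~\ref{ass:exp} hold as well. For
$\eta=\zeta^2/(16R)^2$ and
$m\ge64B^2\zeta^{-3}\log\bigl(1+\frac{nW^2B^2}{\tau^2R}\bigr)$, Option~I
satisfies
\[
\nrm{\Th-\Ts}_F^2\le\frac{c\tau^2}{\zeta^2}\cdot\frac{dRL}{n},
\qquad
\cE(\Th)\le\frac{c\tau^2B}{\zeta^2}\cdot\frac{dRL}{n}.
\]
\end{enumerate}
\end{theorem}

The link $\relu(a)=\max\{a,0\}$ is not expansive, but Gaussian noise makes up
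for this.

\begin{theorem}[ReLU]\label{thm:relu}
Let Assumptions~\ref{ass:noise}--\ref{ass:dyn} hold with $\sigma_j=\relu$ and
$\eps_i\sim\cN(0,I)$. For $n\ge2$, $\eta=(16R)^{-2}e^{-4\rho R}$ and
$m\ge cB^2e^{8\rho R}\log n$, Option~I satisfies, with probability at least
$1-\delta$,
\[
\nrm{\Th-\Ts}_F^2\le c\,(1+W^2)\,e^{8\rho R}\cdot\frac{dRL}{n}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:learn}.

\paragraph{Comparison with the original statements.}
Theorem~2 of FRS is obtained from Theorem~\ref{thm:main} by the following
replacements, each of which weakens it, since $\zeta\le1\le B$ and
$\tr K\le d\nrm{K}_{\mathrm{op}}$. In the three error bounds, replace $dR$ by
$d^2\nrm{K}_{\mathrm{op}}/(1-\rho)$. In the fast rate, replace $\zeta^{-2}$ by
$\zeta^{-4}$ for the parameter error, $B\zeta^{-2}$ by $B^2\zeta^{-6}$ for the
prediction error, and $\zeta^{-3}$ by $\zeta^{-4}$ for the number of iterations.

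Theorem~3 of FRS states a bound of order
$W^2(1-\rho)^{-2}e^{8\rho R}d^2R^2\log^2(2Rn/\delta+1)/n$, which
Theorem~\ref{thm:relu} implies for $W\ge1$. That bound cannot hold for all small
$W$. Take $d=K=1$, $\rho=1/2$, $W=n^{-1/2}$ and $\Ts\in\{0,W\}$. The
Kullback--Leibler divergence of the first trajectory law from the second is
$nW^2/4=1/4$. By Pinsker's inequality, under one of the two laws any estimator
has squared error at least $W^2/4$ with probability above $1/4$. This rules out
a bound of order $W^2\log^2(n)/n$.

\section{Discussion}

In the proof of the main theorem, stability is used once, to establish
\eqref{eq:upper}. The rest of the probabilistic argument uses only that
$f(x_i)$ is determined before $\eps_i$ is drawn. Any other way of showing
$\tr\Sh\le B$, for example through a non-quadratic Lyapunov function, would
therefore give the same learning guarantees.

\appendix

\section{Elementary tools}

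We use two textbook Chernoff bounds, proved here for completeness under
Assumption~\ref{ass:noise}. We also use that the unit sphere of $\R^d$ contains
an $h$-net of at most $(1+2/h)^d$ points (take a maximal $h$-separated subset
and compare volumes).

\begin{lemma}\label{lem:offset}
For $0\le i\le n$, let $g_i\in\R^d$ be a function of $\eps_0,\dots,\eps_{i-1}$.
For all $a,b>0$,
\[
\P\Bigl(\sum_i\ip{g_i,\eps_i}\ge a\sum_i\nrm{g_i}^2+b\Bigr)\le e^{-ab/(8\tau^2)}.
\]
\end{lemma}

\begin{proof}
For fixed $g$, let $\xi=\ip{g,\eps_i}$ and let $\xi'$ be an independent copy.
By Jensen's inequality and $(2k)!\ge k^kk!$,
\[
\E e^{\xi}\le\E e^{\xi-\xi'}
\le1+\sum_{k\ge1}\frac{(8k\tau^2\nrm g^2)^k}{(2k)!}\le e^{8\tau^2\nrm g^2}.
\]
With $\lambda=a/(8\tau^2)$, successive conditioning gives
$\E\exp\bigl(\lambda\sum_i(\ip{g_i,\eps_i}-a\nrm{g_i}^2)\bigr)\le1$. Apply
Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:bern}
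If $A\succeq0$ and $\tr A=1$, then
$\P\bigl(\bigl|\sum_{i=0}^{n-1}\nrm{\eps_i}_A^2-n\bigr|\ge n/4\bigr)
\le2e^{-n/(c\tau^4)}$.
\end{lemma}

\begin{proof}
The variable $Y=\nrm{\eps_i}_A^2$ is a convex combination of squares
$\ip{v,\eps_i}^2$ with $v$ a unit vector. So $\E Y=1$ and
$\E Y^k\le(2k\tau^2)^k\le k!\,(2e\tau^2)^k$. For $\lambda=\pm1/(512\tau^4)$,
\[
\E e^{\lambda Y}\le1+\lambda+\sum_{k\ge2}(2e\tau^2|\lambda|)^k
\le1+\lambda+64\tau^4\lambda^2\le e^{\lambda+|\lambda|/8}.
\]
By independence and Markov's inequality, each tail has probability at most
$e^{-n|\lambda|/8}$.
\end{proof}

\section{Proofs for Section~\ref{sec:iso}}\label{app:iso}

\begin{lemma}[Approximate Pythagorean identity]\label{lem:pyth}
Fix $A\succeq0$ with $\tr A=1$ and $\alpha\in(0,1]$. Let
$S=\sum_{i=1}^n\nrm{x_i}_A^2$ and $F=\sum_{i=0}^{n-1}\nrm{f(x_i)}_A^2$. With
probability at least $1-4e^{-\alpha n/(c\tau^4)}$,
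\[
|S-F-n|\le\alpha F+n/2.
\]
\end{lemma}

\begin{proof}
Put $g_i=2Af(x_i)$ for $i<n$ and $g_n=0$. Expanding the squares with
\eqref{eq:system},
\[
S-F-n=\sum_{i}\ip{g_i,\eps_i}+\Bigl(\sum_{i=0}^{n-1}\nrm{\eps_i}_A^2-n\Bigr).
\]
Since $A^2\preceq A$, we have $\sum_i\nrm{g_i}^2\le4F$. Apply
Lemma~\ref{lem:offset} to $\pm g_i$ with $a=\alpha/4$ and $b=n/4$. The first
term is then at most $\alpha F+n/4$ in absolute value, except with probability
$2e^{-\alpha n/(128\tau^2)}$. Lemma~\ref{lem:bern} bounds the second by $n/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
\emph{Upper bound.} Use Lemma~\ref{lem:pyth} with $A=K/\tr K$ and
$\alpha=(1-\rho)/2$. Stability and $x_0=0$ give $F\le\rho S$, so
\[
S\le(1+\alpha)\rho S+3n/2\le(1-\alpha)S+3n/2.
\]
Hence $S\le3n/(1-\rho)$, which gives \eqref{eq:upper}. As $K\succeq I$, it
follows that $\nrm{\Sh}_{\mathrm{op}}\le\tr\Sh\le B$.

\emph{Lower bound.} Let $h=1/(5\sqrt B)$. Use Lemma~\ref{lem:pyth} with
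$A=vv^\top$ and $\alpha=1$, for each $v$ in an $h$-net of the sphere. Now $F$
cancels from the lower bound on $S$, leaving $\nrm{v}_{\Sh}^2=S/n\ge1/2$. Every
unit vector $u$ is within $h$ of such a $v$, so
\[
\nrm{u}_{\Sh}\ge\nrm{v}_{\Sh}-h\sqrt B\ge\tfrac1{\sqrt2}-\tfrac15>\tfrac12.
\]

The total failure probability is at most
$4e^{-(1-\rho)n/(c\tau^4)}+4(1+10\sqrt B)^de^{-n/(c\tau^4)}$. This is at most
$\delta/2$ when the constant in \eqref{eq:burn} is large enough.
\end{proof}

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

\subsection{Proof of Theorem~\ref{thm:main}}

Recall that $N=\frac1n\sum_{i=1}^n\eps_ix_i^\top$, and set
$\mu:=50\tau\sqrt{dBL/n}=100\tau\sqrt{dRL/n}$.

\begin{lemma}[Gaussian test]\label{lem:noise}
The event $\Omega=\{\tr\Sh\le B,\ \nrm N_F>\mu\}$ has probability at most
$\delta/4$.
\end{lemma}

\begin{proof}
Let $Z\in\R^{d\times d}$ have independent $\cN(0,1)$ entries, independent of the
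trajectory. We estimate in two ways the probability of
\[
T=\Bigl\{\ip{Z,N}\ge\mu,\quad\frac1n\sum_{i=1}^n\nrm{Zx_i}^2\le20dB\Bigr\}.
\]
First fix $Z$. Since $n\ip{Z,N}=\sum_i\ip{Zx_i,\eps_i}$,
Lemma~\ref{lem:offset} with $g_i=Zx_i$, $a=\mu/(40dB)$ and $b=n\mu/2$ gives
$\P(T)\le\exp\bigl(-n\mu^2/(640\tau^2dB)\bigr)\le e^{-3L}$.

Next fix a trajectory in $\Omega$. As $\ip{Z,N}\sim\cN(0,\nrm N_F^2)$, the first
condition in $T$ holds with probability at least $\P(\cN(0,1)\ge1)>0.15$. The
average in the second condition has mean $d\tr\Sh\le dB$, so that condition
fails with probability at most $0.05$. Hence $\P(T)\ge\P(\Omega)/10$, and
$\P(\Omega)\le10e^{-3L}\le10(\delta/4)^3\le\delta/4$.
\end{proof}

The rest is deterministic. Define
\[
H(\Theta):=\frac1n\sum_{i=1}^n\bigl(\sigma(\Theta x_i)-\sigma(\Ts x_i)\bigr)x_i^\top,
\]
so that \eqref{eq:alg} reads
$\Theta_{t+1}=\mathrm{Proj}_{\cM}(\Theta_t-\eta H(\Theta_t)+\eta N)$, and let
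\begin{equation}\label{eq:D}
D(\Theta):=\ip{H(\Theta),\Theta-\Ts}
=\frac1n\sum_{i=1}^n\ip{\sigma(\Theta x_i)-\sigma(\Ts x_i),\,\Theta x_i-\Ts x_i}.
\end{equation}

\begin{lemma}\label{lem:opt}
Suppose that $\tr\Sh\le B$, $\nrm N_F\le\mu$ and $0<\eta\le1/B$. Then
\begin{equation}\label{eq:slow}
\frac1m\sum_{t=1}^m\cE(\Theta_t)\le\frac{W^2}{\eta m}+4W\mu.
\end{equation}
If moreover $D(\Theta)\ge\gamma\nrm{\Theta-\Ts}_F^2$ for all $\Theta$, where
$0<\gamma\le1$, then
\begin{equation}\label{eq:fast}
\nrm{\Theta_m-\Ts}_F^2\le3W^2e^{-\eta\gamma m}+8\mu^2/\gamma^2.
\end{equation}
\end{lemma}

\begin{proof}
Each $\sigma_j$ is non-decreasing and $1$-Lipschitz, so $\cE\le D$. By
Cauchy--Schwarz, $\nrm H_F^2\le\cE\cdot\tr\Sh\le D/\eta$. Let
$r_t=\nrm{\Theta_t-\Ts}_F$, and let $s_t=\nrm{\Theta_t-\eta H(\Theta_t)-\Ts}_F$
be the error after a noiseless step. Expanding $s_t^2$, and using that
projection onto $\cM$ cannot increase the distance to $\Ts$, we get
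\begin{equation}\label{eq:rec}
s_t^2\le r_t^2-\eta D(\Theta_t),\qquad r_{t+1}\le s_t+\eta\mu.
\end{equation}
Both $r_{t+1}$ and $s_t\le r_t$ are at most $2W$, so
$r_{t+1}^2-s_t^2\le4W\eta\mu$. Thus
$\eta\cE(\Theta_t)\le r_t^2-r_{t+1}^2+4W\eta\mu$. Summing over $t$ and using
$r_1\le W$ proves \eqref{eq:slow}.

Under the additional hypothesis, \eqref{eq:rec} gives
$r_{t+1}\le(1-\eta\gamma/2)r_t+\eta\mu$, whence
$r_m\le We^{-\eta\gamma(m-1)/2}+2\mu/\gamma$. Squaring and using
$\eta\gamma\le1/4$ proves \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:iso} and Lemma~\ref{lem:noise}, with probability at least
$1-\delta$ we have $\tr\Sh\le B$, $\Sh\succeq I/4$ and $\nrm N_F\le\mu$. Both
step sizes are at most $1/B$, so Lemma~\ref{lem:opt} applies.

\emph{Slow rate.} Here $\eta=1/(4B)$ and $m\ge100WB/\mu$, so the right side of
\eqref{eq:slow} is at most $5W\mu$.

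\emph{Fast rate.} By \eqref{eq:D}, monotonicity and Assumption~\ref{ass:exp},
\[
D(\Theta)\ge\frac\zeta n\sum_{i=1}^n\nrm{(\Theta-\Ts)x_i}^2
\ge\frac\zeta4\nrm{\Theta-\Ts}_F^2.
\]
Take $\gamma=\zeta/4$, so that $\eta\gamma=\zeta^3/(64B^2)$. The condition on
$m$ gives $W^2e^{-\eta\gamma m}\le\tau^2R/(nB^2)\le\mu^2$. By \eqref{eq:fast},
$\nrm{\Theta_m-\Ts}_F^2\le131\mu^2/\zeta^2$. Finally,
$\cE(\Theta_m)\le B\nrm{\Theta_m-\Ts}_F^2$ because $\sigma$ is $1$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}

For Gaussian noise we may take $\tau=1$. Put $q=e^{-4\rho R}/16$, and let $U$ be
the event \eqref{eq:upper}. In place of expansivity we use lower isometry on
every half-space.

\begin{lemma}\label{lem:half}
Let $n\ge cdRL/q$. On $U$, outside an event of probability at most $\delta/4$,
\[
\frac1n\sum_{i=1}^n\ip{v,x_i}^2\,\mathbf 1\{\ip{w,x_i}\ge0\}\ge\frac q{512}
\qquad\text{for all unit vectors }v,w.
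\]
\end{lemma}

\begin{proof}
Fix unit vectors $v,w$ and let
$Q=\{x:|\ip{v,x}|\ge\frac14,\ \ip{w,x}\ge\frac14\}$. Let $\varphi$ be the
standard Gaussian density on $\R^d$. By symmetry and
$\P(|\cN(0,1)|<\frac14)\le\frac15$, we have
$\int_Q\varphi\ge\frac12(1-\frac25)\ge\frac14$. For any $u\in\R^d$,
Cauchy--Schwarz gives
\[
\frac1{16}\le\int_Q\varphi(x-u)\,dx\int_{\R^d}\frac{\varphi(x)^2}{\varphi(x-u)}\,dx
=\P(u+\eps_0\in Q)\,e^{\nrm u^2}.
\]
So $q_i:=\P(x_i\in Q\mid x_0,\dots,x_{i-1})\ge e^{-\nrm{f(x_{i-1})}^2}/16$. On
$U$, stability gives $\frac1n\sum_{i=1}^n\nrm{f(x_{i-1})}^2\le4\rho R$, and then
$\sum_{i=1}^nq_i\ge nq$ by Jensen's inequality. Let $J$ be the number of
$1\le i\le n$ with $x_i\in Q$. Since $1-(1-e^{-1})q_i\le e^{-q_i/2}$, successive
conditioning gives $\E\exp(\frac12\sum_iq_i-J)\le1$. Therefore
$\P(U\cap\{J\le nq/4\})\le e^{-nq/4}$.

Take a union bound over all pairs from an $h$-net, where $h^2=q/(512B)$. As
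$\log(1+2/h)\le cR$, the failure probability $(1+2/h)^{2d}e^{-nq/4}$ is at most
$\delta/4$. On $U$, at most $64h^2nB=nq/8$ indices have $\nrm{x_i}>1/(8h)$.
Given arbitrary unit $v,w$, choose net points within $h$ of them. At least
$nq/8$ of the indices counted for that pair have $\nrm{x_i}\le1/(8h)$, and each
of these satisfies $|\ip{v,x_i}|\ge\frac18$ and $\ip{w,x_i}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
If $n<cdRL/q$, the claim follows from $\nrm{\Th-\Ts}_F\le2W$. Otherwise
\eqref{eq:burn} holds, since $d/(1-\rho)\le R$. So with probability at least
$1-\delta$ we have $U$, $\nrm N_F\le\mu$ and the conclusion of
Lemma~\ref{lem:half}.

If $a+b\ge0$, at least half of the interval between $a$ and $b$ is non-negative.
Hence
\[
(\relu(a)-\relu(b))(a-b)\ge\tfrac12(a-b)^2\,\mathbf 1\{a+b\ge0\}.
\]
Insert this in each coordinate of \eqref{eq:D}. Apply Lemma~\ref{lem:half} with
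$v$ and $w$ along the corresponding rows of $\Theta-\Ts$ and $\Theta+\Ts$,
choosing any direction for a zero row. This gives
$D(\Theta)\ge\gamma\nrm{\Theta-\Ts}_F^2$ with $\gamma=q/1024$. The condition on
$m$ ensures $\eta\gamma m\ge\log n$, so \eqref{eq:fast} yields
$\nrm{\Theta_m-\Ts}_F^2\le3W^2/n+ce^{8\rho R}dRL/n$.
\end{proof}

\end{document}
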